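# Non-backtracking outliers of perturbed random graphs: an inverse theorem and the graph Riemann hypothesis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bordenave, Lelarge and Massoulié showed that, in a sparse Stochastic Block Model whose types all have mean degree $\alpha>1$, the non-backtracking eigenvalues separated from the disc of radius $\sqrt\alpha$ converge to eigenvalues of the mean progeny matrix. Under their hypotheses, we determine how much of this is forced by local structure. A finite multiset is the limiting set of outliers of some graph sequence with the same typed local limit if and only if it is closed under conjugation, contains its own maximal modulus, and has for each outlier of the model a separate real element of the same sign and at least the same modulus. Every such multiset is obtained by adding to the random graph a deterministic graph with $n^{1/2+o(1)}$ edges and arbitrarily slowly growing degrees. The exponent $1/2$ cannot be lowered in general. Such an addition can preserve the limiting outliers while making their eigenvectors asymptotically orthogonal to the communities. It can also make an Erdős–Rényi graph satisfy the graph Riemann hypothesis exactly, with Perron eigenvalue $\alpha+o(1)$.

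## 1 Introduction

Let $G=(V,E)$ be a finite simple graph and $\vec E$ its set of oriented edges $e=(e_1,e_2)$, with $e^{-1}=(e_2,e_1)$. Write $e\to f$ when $e_2=f_1$ and $f\ne e^{-1}$. The non-backtracking matrix of $G$ is
$$B_{ef}=\mathbf 1(e\to f),\qquad e,f\in\vec E .$$

Bordenave, Lelarge and Massoulié [3] described its leading eigenvalues for a Stochastic Block Model on $n$ vertices with common mean degree $\alpha>1$. Let $\alpha=\mu_1,\dots,\mu_{r_0}$ be the eigenvalues of the mean progeny matrix of modulus greater than $\sqrt\alpha$. Then $B$ has $r_0$ eigenvalues converging to these numbers, called outliers, and the rest have modulus at most $\sqrt\alpha+o(1)$.

We ask how far this theorem extends to graphs that differ from the model in $o(n)$ edges, or more generally have the same local limit. For a symmetric matrix, an eigenvalue with a delocalized eigenvector survives a few bounded changes, because the eigenvector remains an approximate one. One might therefore expect a small perturbation to add outliers and leave the $\mu_k$ in place.

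This is false. Informally, our result is that each $\mu_k$ can be pushed outwards along the real axis by any amount, and none can be pulled inwards. Further outliers can be placed anywhere that conjugation symmetry and the Perron–Frobenius theorem allow. About $\sqrt n$ edges suffice, and they can be chosen from the vertex types before the graph is sampled.

### Community detection

The results of [3] justify the spectral method of Krzakala et al. [10]. Small dense subgraphs are known to disturb this method by creating additional outliers with localized eigenvectors; see Kawamoto [8]. Torres [16] studies the effect of a new vertex on the Perron eigenvalue. Algorithms that tolerate perturbations were developed in [14, 5, 12].

Our perturbations need not create additional outliers. They can keep the limiting outliers and the cycles of every fixed length, while the leading eigenvectors lose their correlation with the communities. They can also give an Erdős–Rényi graph the outliers of a block model.

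The obstruction to pulling outliers inwards comes from the Bethe Hessian of Saade, Krzakala and Zdeborová [13]. Its negative eigenvalues in the block model were analysed by Mohanty, Raghavendra and Wu [12], Stephan and Zhu [15], and Dong and McKenzie [6]. That half of our theorem follows this line of work, and in particular the use of local test vectors in [12]. The main contribution is that there is no other obstruction.

### Ihara zeta function

The Ihara zeta function is $1/\det(I-uB)$, so our result prescribes its poles in the disc of radius $\alpha^{-1/2}$. The corresponding inverse problem for nonnegative matrices was treated by Boyle and Handelman [4] and by Kim, Ormes and Roush [9]. From [9] we take the idea of encoding a graph by a small matrix of power series. Here the graph must in addition be undirected and contain a given random graph, whose own poles have to be cancelled. For limits of leading adjacency eigenvalues of regular graphs, see Alon and Wei [1].

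### Non-regular Ramanujan graphs

A graph satisfies the graph Riemann hypothesis [7] if $B$ has no eigenvalue with modulus in $(\sqrt{\lambda_1},\lambda_1)$, where $\lambda_1$ is the Perron eigenvalue. In [3] this is put forward as a Ramanujan property for non-regular graphs, and proved up to $o(1)$ for Erdős–Rényi graphs. The lower bound $|\lambda_2|\ge\sqrt\alpha-o(1)$ conjectured there was proved by McKenzie [11]. His theorem applies to every sequence with the same local limit whose degrees have a bounded exponential moment.

We show that a small perturbation removes the $o(1)$ from the Riemann hypothesis. We also show that $\alpha$ cannot be replaced by $\lambda_1$ in McKenzie's bound, which is attained whatever the limit of $\lambda_1$ in $[\alpha,\infty]$.

### Organization

Section 2 collects identities and Section 3 states the results. Section 4 solves an inverse problem for matrix power series. Section 5 turns its solution into a graph and proves the inverse theorem, using two propositions established in Sections 6 and 7. Section 8 proves the lower bound on the number of edges.

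## 2 Preliminaries on non-backtracking matrices

Let $A$ and $D$ be the adjacency and degree matrices. Let $A_k(x,y)$ count the non-backtracking walks of length $k$ from $x$ to $y$. Define $J_1,J_2:\mathbb C^V\to\mathbb C^{\vec E}$ by $(J_ix)(e)=x(e_i)$, so that $A_k=J_1^*B^{k-1}J_2$ for $k\ge1$. For $|u|<1$ put
$$Z(u)=\det(I-uB),\qquad R(u)=(I-uB)^{-1},\qquad H(u)=I+\frac{u^2D-uA}{1-u^2}.$$
The matrix $H$ is a normalization of the Bethe Hessian. The Ihara–Bass formula [2] reads
$$Z(u)=(1-u^2)^{|E|}\det H(u).\tag{1}$$
Pendant trees and tree components do not affect $Z$, since they do not contribute to $\operatorname{tr}B^k$.

The relations $A^2=A_2+D$ and $AA_k=A_{k+1}+(D-I)A_{k-1}$, $k\ge2$, give for $t\ge2$
$$H(u)\sum_{k=0}^tu^kA_k=I-\frac{u^{t+1}A_{t+1}-u^{t+2}(D-I)A_t}{1-u^2}.\tag{2}$$
Hence
$$X(u):=H(u)^{-1}-I=uJ_1^*R(u)J_2=\sum_{k\ge1}u^kA_k,\tag{3}$$
where the series converges near $0$. Identities obtained by counting walks extend to identities of rational functions.

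**Lemma 1.** *Let $0<|u|<1$ be real. If $H(u)$ has $j$ negative eigenvalues, then $B$ has at least $j$ real eigenvalues $\lambda$ with $\lambda u>1$, counted with multiplicity.*

*Proof.* Since $H(0)=I$, each of the $j$ smallest eigenvalues of $H$ vanishes somewhere strictly between $0$ and $u$. Where $i$ of them vanish together, $\det H$ has a zero of order at least $i$. Apply (1). ∎

**Lemma 2.** *If $G$ is the edge-disjoint union of $G_1$ and $G_2$, then $Z_G=Z_{G_1}Z_{G_2}\det(I-X_{G_1}X_{G_2})$. Both matrices may be restricted to the vertices common to $G_1$ and $G_2$.*

*Proof.* Add isolated vertices so that the vertex sets agree. Then $H_G=H_{G_1}+H_{G_2}-I$, whence $H_{G_1}^{-1}H_GH_{G_2}^{-1}=I-X_{G_1}X_{G_2}$. Apply (1). The last claim holds because $X_{G_i}$ is supported on the original vertices of $G_i$. ∎

## 3 Main results

Fix $\alpha>1$, and let $\Lambda=\{\nu_1,\dots,\nu_m\}$ be a finite multiset in $\{z\in\mathbb C:|z|>\sqrt\alpha\}$. A sequence of random graphs *has outliers $\Lambda$* if, for every $\varepsilon>0$, with probability tending to one (w.h.p.) the eigenvalues of $B$ can be labelled so that
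$$|\lambda_i-\nu_i|<\varepsilon\quad(i\le m),\qquad|\lambda_i|<\sqrt\alpha+\varepsilon\quad(i>m).\tag{4}$$
In a union $G\cup\Gamma$, the graph $\Gamma$ may use new vertices as well as vertices of $G$.

### 3.1 Erdős–Rényi graphs

**Theorem 3.** *Let $G$ be an Erdős–Rényi graph with parameters $(n,\alpha/n)$. Suppose that $\Lambda$ is closed under conjugation and that $\nu_1=\max_i|\nu_i|\ge\alpha$. There are deterministic graphs $\Gamma_n$ with at most $n^{1/2+o(1)}$ edges such that $G\cup\Gamma_n$ has outliers $\Lambda$.*

For example, with $\Lambda=\{2\alpha\}$ no eigenvalue remains near $\alpha$.

**Corollary 4.** *For the same $G$, each of the following can be achieved w.h.p. by adding a deterministic graph with at most $n^{1/2+o(1)}$ edges:*

1. *$\lambda_1=\alpha+o(1)$ and $|\lambda_2|<\sqrt{\lambda_1}$, so that the graph Riemann hypothesis holds exactly;*
2. *$\lambda_1\to\infty$ and $|\lambda_2|\le\sqrt\alpha+o(1)$.*

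*Proof.* Apply Theorem 3 to $\{\alpha+1/i\}$, respectively $\{\alpha+i\}$, and let $i\to\infty$ slowly with $n$. ∎

### 3.2 Stochastic Block Model

We use the setting of [3]. Each $x\in[n]$ has a deterministic type $\sigma(x)\in[r]$. The proportion of type $i$ is $\pi(i)+O(n^{-\gamma})$ for some $\gamma\in(0,1]$. Edges are present independently with probabilities $W_{\sigma(x)\sigma(y)}/n$, where $W$ is a fixed symmetric nonnegative matrix. We assume that $M=\operatorname{diag}(\pi)W$ has a power with positive entries, and that all its column sums equal $\alpha$.

The eigenvalues of $M$ are real, and we order them as $\alpha=\mu_1>|\mu_2|\ge\dots\ge|\mu_r|$. Let $r_0$ be the number with modulus greater than $\sqrt\alpha$. Choose left eigenvectors $\phi_k$ orthonormal in $\ell^2(\pi)$, with $\phi_1=1$. We regard $\phi_k$ as a function on vertices through $\sigma$, and set $\chi_k=J_2\phi_k$.

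Let $(T,o)$ be the random tree whose root has type drawn from $\pi$, and in which a vertex of type $j$ has independent $\mathrm{Poi}(M_{ij})$ numbers of children of type $i$. Typed graphs *converge locally* to $(T,o)$ if the vertex average of every bounded function of the typed ball of fixed radius converges in probability to its mean on $(T,o)$. The block model $G$ has this property [3, Proposition 36].

Call $\Lambda$ *admissible* if it is closed under conjugation, $m\ge r_0$, and its elements can be labelled so that
$$\nu_1=\max_i|\nu_i|,\qquad \nu_k/\mu_k\in[1,\infty)\quad\text{for }k\in[r_0].$$
The next theorem contains Theorem 3 as the case $r=1$.

**Theorem 5.** *For the block model $G$ above, the following are equivalent.*

1. *$\Lambda$ is admissible.*
2. *There are deterministic graphs $\Gamma_n$ with at most $n^{1/2+o(1)}$ edges such that $G\cup\Gamma_n$ has outliers $\Lambda$.*
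3. *Some sequence of random typed graphs converging locally to $(T,o)$ has outliers $\Lambda$.*

The perturbation can be given further properties.

**Theorem 6.** *Let $\Lambda$ be admissible and $\omega_n\to\infty$. Let $\mathcal Z$ be a list of a fixed number of unit vectors in $\mathbb C^{\vec E}$, each a function of $G$, extended by zero to new edges. In Theorem 5, $\Gamma_n$ can be chosen so that:*

1. *for large $n$ its degrees are at most $\omega_n$, and at most one on $[n]$;*
2. *the length of the shortest cycle of $G\cup\Gamma_n$ using a new edge tends to infinity;*
3. *w.h.p., every unit eigenvector $\xi$ of one of the $m$ leading eigenvalues satisfies $|\langle\zeta,\xi\rangle|\le n^{-1/4+o(1)}$ for all $\zeta\in\mathcal Z$.*

Take $\Lambda=\{\mu_1,\dots,\mu_{r_0}\}$, and let $\mathcal Z$ contain the normalized $\chi_k$ and the leading eigenvectors of the unperturbed matrix. Then the eigenvalue statement of [3, Theorem 4] holds for $G\cup\Gamma_n$, and its eigenvector statement fails. This concerns inner products; we make no claim about nonlinear roundings of $\xi$.

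**Theorem 7.** *Fix $\varepsilon>0$. W.h.p. the block model $G$ has the following property. Every graph obtained from $G$ by adding or deleting at most $n^{1/2-\varepsilon}$ edges, new vertices being allowed, has either $\lambda_1\le\alpha+\varepsilon$ or at least two real non-backtracking eigenvalues greater than $\alpha-\varepsilon$, counted with multiplicity.*

Thus the admissible multiset $\{\nu,\mu_2,\dots,\mu_{r_0}\}$ with $\nu>\alpha$ requires $n^{1/2-o(1)}$ changes, even if they are chosen after seeing $G$. We do not determine the optimal exponent for every individual $\Lambda$.

### 3.3 Notation

We write $\|\cdot\|$ for Euclidean and operator norms, $\|\cdot\|_{\rm HS}$ for the Hilbert–Schmidt norm, and $^\top$ for transposition without conjugation. Set
$$\Omega=\{u\in\mathbb C:0<|u|<\alpha^{-1/2}\}\setminus\{1/\mu_1,\dots,1/\mu_{r_0}\}.$$
The norm of a holomorphic vector function is subharmonic, as is its square. Its supremum on a compact set is therefore at most a constant times its area integral over a fixed neighbourhood. Statements of [3] are numbered as in the arXiv version.

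## 4 Algebraic tools: matrix series with prescribed determinant

Call an admissible $\Lambda$ *strict* if $\nu_1>|\nu_i|$ for $i\ge2$, if $\nu_k/\mu_k>1$ for $k\in[r_0]$, and if no $\nu_i$ equals any $\mu_k$. Every admissible multiset is a limit of strict ones: multiply $\nu_1$ by $1+2t$ and the other elements by $1+t$, with $t\downarrow0$.

Put $s=r_0+1$. Given symmetric $s\times s$ matrices $N_k$ and vectors $v_j\in\mathbb R^s$, define
$$\Phi_K(u)=I+\sum_{k=1}^K\frac{u^{2k}\operatorname{diag}(N_k\mathbf 1)-u^kN_k}{1-u^{2k}},\qquad
\Theta_k(u)=\sum_{j=1}^{r_0}\frac{(\mu_ju)^k}{1-\mu_ju}\,v_jv_j^\top .$$
In the construction, $N_k$ will count added paths of length $k$ between $s$ special vertices. The random graph will supply a tail of the form $\Theta_k$.

**Proposition 8.** *Let $\Lambda$ be strict. For every large $L$ there are symmetric matrices $N_k$ with even nonnegative integer entries, zero for $k<L$, and vectors $v_j\in\mathbb R^s$, with $v_1$ entrywise positive, such that*
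$$N_k=\sum_{j=1}^{r_0}\mu_j^kv_jv_j^\top+O(\alpha^{k/2})\qquad(k\to\infty).\tag{5}$$
*Moreover, $\Phi_K-\Theta_{K+1}$ converges locally uniformly on $\Omega$ to a function $\Phi$ with*
$$\det\Phi(u)=g(u)\,\frac{\prod_{i=1}^m(1-\nu_iu)}{\prod_{j=1}^{r_0}(1-\mu_ju)},\tag{6}$$
*where $g$ is holomorphic and has no zero in $|u|<\alpha^{-1/2}$.*

*Proof.* **Step 1: positivity.** Let
$$f_j=\frac{1-\nu_ju}{1-\mu_ju}\quad(j\le r_0),\qquad f_s=\prod_{i>r_0}(1-\nu_iu).$$
These series have real coefficients. Write $-uf_j'/f_j=\sum_{k\ge1}p_{jk}u^k$, so that $p_{jk}=\nu_j^k-\mu_j^k$ for $j\le r_0$ and $p_{sk}=\sum_{i>r_0}\nu_i^k$. Set
$$Q_j=\sum_{k<L}\frac{p_{jk}}ku^k,\qquad e^{Q_j}f_j=1-\sum_{k\ge L}a_{jk}u^k,\qquad a_k=a_{1k}.$$
Differentiation gives
$$\sum_kka_{jk}u^k=e^{Q_j}f_j\sum_{k\ge L}p_{jk}u^k.\tag{7}$$
For $j=1$ the right side equals
$$\frac{u^Le^{Q_1}}{1-\alpha u}\left(\nu_1^L-\alpha^L+\frac{\alpha^L(\nu_1-\alpha)u}{1-\alpha u}\right).\tag{8}$$
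Both $e^{Q_1}$ and the bracket have nonnegative coefficients. Hence $(k+1)a_{k+1}\ge\alpha ka_k$, and for large $L$
$$a_L=(\nu_1^L-\alpha^L)/L,\qquad a_{k+1}\ge\sqrt\alpha\,a_k.\tag{9}$$

Now let $j\ge2$, and fix $\tau<\nu_1$ with $|\nu_i|\le\tau$ for $i\ge2$. Write $f\ll f'$ if the coefficients of $f$ are bounded in modulus by those of $f'$. In this step and the next, constants are independent of $L$.

The series $f_j\sum_{k\ge L}p_{jk}u^k$ is a sum of boundedly many terms $\pm(\lambda u)^Lf_j/(1-\lambda u)$ with $|\lambda|\le\tau$. Each $f_j/(1-\lambda u)$ is a polynomial or has its only pole at $1/\mu_j$. As $|\mu_j|<\alpha$, it is $\ll C/(1-\alpha u)$.

Also $|p_{jk}|\le p_{1k}$ for all but finitely many $k$. So $e^{Q_j}\ll e^{Q_1}e^{Q_0}$ for a fixed polynomial $Q_0$ with nonnegative coefficients. Since $e^{Q_0}/(1-\alpha u)\ll e^{Q_0(1/\alpha)}/(1-\alpha u)$, the series (7) is $\ll C\tau^Lu^Le^{Q_1}/(1-\alpha u)$. Comparison with (8) gives
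$$|a_{jk}|\le\frac{C\tau^L}{\nu_1^L-\alpha^L}\,a_k\qquad(j\ge2).$$

Take an orthonormal basis $z_1,\dots,z_s$ of $\mathbb R^s$ with $z_1=\mathbf 1/\sqrt s$, and put
$$\Psi=\sum_je^{Q_j}f_j\,z_jz_j^\top=I-\sum_{k\ge L}\Psi_ku^k.$$
Every entry of $\Psi_k$ is $(1+o(1))a_k/s$. Here and in Step 2, $o(\cdot)$ refers to $L\to\infty$, uniformly in $k\ge L$.

**Step 2: integrality.** We choose recursively $N_k$ and $U=I+\sum_{k\ge L}U_ku^k$, with $U_k$ symmetric and with entries in $[0,1)$, so that $U\Psi U=\Phi_\infty$ as formal series. The coefficient of $u^k$ in this equation reads
$$N_k=\Psi_k-E_k+E_k'-2U_k.$$
Here $E_k$ collects the products on the left that involve earlier $U_i$. The matrix $E'_k$ collects the contributions on the right of the $N_d$ with $d$ a proper divisor of $k$. Both are symmetric, so we can choose $U_k$ to make $N_k$ symmetric with even integer entries.

Suppose that the entries of $N_d$ lie in $[0,a_d]$ for $L\le d<k$. By (9),
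$$\|E_k\|\le Ck+C\sum_{t\le k-L}(k-t+1)a_t=o(a_k),\qquad\|E_k'\|\le C\sum_{d\le k/2}a_d=o(a_k).$$
The entries of $N_k$ are therefore $(1+o(1))a_k/s$. As $s\ge2$, they lie in $[0,a_k]$ for large $L$, which closes the induction.

**Step 3: poles and zeros.** Fix $L$ so large that also $\|U(u)-I\|<1$ for $|u|\le\alpha^{-1/2}$. The function $\Phi=U\Psi U$ is meromorphic in the unit disc and satisfies (6). For $j\le r_0$,
$$f_j=\frac{\nu_j}{\mu_j}-\frac{\nu_j/\mu_j-1}{1-\mu_ju}.$$
Thus $\Phi+\Theta_0$ is holomorphic in the unit disc if we set
$$v_j=(\nu_j/\mu_j-1)^{1/2}\,e^{Q_j(1/\mu_j)/2}\,U(1/\mu_j)z_j.$$
These vectors are real because $\nu_j/\mu_j>1$, and $v_1$ is positive.

Cauchy's estimate shows that the $k$-th coefficient of $-\Phi$, which is $N_k-E_k'$, has the form (5). Since $a_d=O(\alpha^d)$, we have $E_k'=O(\alpha^{k/2})$, and (5) follows.

By (5), the successive differences of $\Phi_K-\Theta_{K+1}$ are $O((|u|\sqrt\alpha)^K)$ on $\Omega$. The sequence therefore converges locally uniformly. Its limit agrees with $\Phi$ near $0$, hence on all of $\Omega$. ∎

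## 5 Prescribing the outliers: proof of Theorems 5 and 6

### 5.1 Reduction to three propositions

The first proposition describes the unperturbed block model. It is proved in Section 6.

**Proposition 9.** *For every compact $\mathcal K\subset\Omega$ there is $c>0$ such that w.h.p., uniformly on $\mathcal K$:*

1. *$\|R\|$, $\|RJ_2\|$ and $\|X\|$ are at most $n^{o(1)}$;*
2. *$\frac1n\langle\phi_i,X\phi_j\rangle=\delta_{ij}\frac{\mu_ju}{1-\mu_ju}+O(n^{-c})$ for $i,j\in[r_0]$;*
3. *$\sum_x|X_{xx}|^2\le n^{o(1)}$.*

The second uses only local convergence. It is proved in Section 7.

**Proposition 10.** *Let $G_n=(V_n,E_n)$ converge locally to $(T,o)$, and let $u$ be real with $0<|u|<\alpha^{-1/2}$. There is $c>0$ such that w.h.p., for every $F\subset V_n$ with $|F|\le c|V_n|$, the matrix $H(u)$ is negative definite on a space of vectors vanishing on $F$, of dimension $\#\{j:\mu_ju>1\}$.*

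The third is the construction at fixed precision.

**Proposition 11.** *Let $\Lambda$ be strict, $\varepsilon>0$, and $\mathcal Z$ as in Theorem 6. There are a constant $\omega$ and a random graph $\Gamma$, independent of $G$, such that for large $n$ the following hold with probability at least $1-\varepsilon$.*

1. *$\Gamma$ has at most $n^{1/2+\varepsilon}$ edges. Its degrees are at most $\omega$, and at most one on $[n]$. For every graph on $[n]$, the cycles created by adding $\Gamma$ have length at least $1/\varepsilon$.*
2. *$G\cup\Gamma$ satisfies (4).*
3. *Unit eigenvectors $\xi$ of its $m$ leading eigenvalues satisfy $|\langle\zeta,\xi\rangle|\le n^{-1/4+\varepsilon}$ for $\zeta\in\mathcal Z$.*

These propositions imply both theorems. By averaging, some deterministic realization of $\Gamma$ in Proposition 11 succeeds with probability at least $1-\varepsilon$ over $G$. Approximate an admissible $\Lambda$ by strict multisets, and let the approximation error and $\varepsilon$ tend to zero slowly with $n$. This proves (1)⇒(2) in Theorem 5, together with Theorem 6.

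For (2)⇒(3), discard new isolated vertices and give the other new vertices arbitrary types. Only $o(n)$ balls of any fixed radius are changed, so the local limit is preserved.

For (3)⇒(1), apply Proposition 10 and Lemma 1 with $u=\pm1/t$, where $t>\sqrt\alpha$. In the limit,
$$\#\{i:\nu_i\in\mathbb R,\ \pm\nu_i\ge t\}\ \ge\ \#\{j:\pm\mu_j>t\}.$$
On each half-line we can therefore match the $\mu_k$, $k\in[r_0]$, with elements of $\Lambda$ in order of decreasing modulus, so that $\nu_k/\mu_k\ge1$. Since $B$ is real and nonnegative, $\Lambda$ is closed under conjugation and contains its maximal modulus. That element is the one matched with $\mu_1$.

The rest of this section proves Proposition 11.

### 5.2 The added graph

Choose a circle $\mathcal C_0=\{|u|=\rho_0\}$, with $\sqrt\alpha<1/\rho_0<\sqrt\alpha+\varepsilon$, enclosing all the $1/\nu_i$ and all the $1/\mu_j$, $j\in[r_0]$. For each distinct $\nu\in\Lambda$ choose a closed disc $\mathcal D_\nu\subset\Omega$ about $1/\nu$ on which $|1/u-\nu|<\varepsilon$. Take these discs disjoint and inside $\mathcal C_0$.

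Let $\mathcal C$ be the union of $\mathcal C_0$ and the circles $\partial\mathcal D_\nu$. Let $\mathcal K\subset\Omega$ be a compact neighbourhood of $\mathcal C_0$ and the discs. Fix $\eta\in(0,1/8)$ with
$$\vartheta:=\max_{u\in\mathcal K}\alpha|u|^{2-4\eta}<1.$$

Apply Proposition 8 with $L\ge\max(3,1/\varepsilon)$. We shall take a large integer $K\ge\max(2L,1/\eta)$, then a large integer $\beta$, then $n\to\infty$. Implicit constants do not depend on $K,\beta,n$. With $c$ from Proposition 9, fix $0<\delta<\min(\varepsilon,c/2,1/4)$ and set
$$h=\lfloor\delta\log_\alpha n\rfloor,\qquad j_k=\lfloor\eta k\rfloor,\qquad d=j_{2h+1},\qquad q=\alpha^hn^{-1/2}.$$
For $a\in[s]$ and $x\in[n]$ let
$$p_a(x)=n^{-1/2}\sum_{j=1}^{r_0}\mu_j^h\,v_j(a)\,\phi_j(x).$$
The term $j=1$ dominates, so $0<p_a(x)\le Cq$ for large $n$.

Take $s$ new vertices, called *hubs*, each the root of a $\beta$-ary tree. Add the following paths, all with new interior vertices and with independent random choices.

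* **Core.** For $k\le K$, join hubs $a<b$ by $N_k(a,b)$ paths of length $k$, and attach $N_k(a,a)/2$ cycles of length $k$ at hub $a$.
* **Links.** For $K<k\le2h$, add $N_k(a,b)$ paths if $a<b$, and $N_k(a,a)/2$ if $a=b$. Each has length $k-2j_k$ and joins uniform nodes at depth $j_k$ in trees $a$ and $b$. We call $k$ its index.
* **Legs.** Each $x\in[n]$ selects tree $a$ with probability $p_a(x)$, and no tree with the remaining probability. If it selects a tree, join it by a path of length $h-d$ to a uniform node at depth $d$ of that tree.

Keep only the parts of the trees that connect selected nodes to their hubs. This defines $\Gamma$. The trees serve to keep degrees bounded: we shall see that the paths act almost as if they ended at the hubs.

There are $O(\alpha^{2h})$ links and w.h.p. $O(nq)$ legs, so $\Gamma$ has at most $n^{1/2+\varepsilon}$ edges. A new cycle contains a whole core path, link or leg, so its length is at least $L$. The probability that some tree node is selected twice is at most
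$$C\sum_{j\ge1}\alpha^{2(j+1)/\eta}\beta^{-j}+Cn^2\beta^{-d},$$
which is less than $\varepsilon/4$ for large $\beta$ and $n$. Otherwise all degrees are at most $\beta+O(\alpha^K)$. This proves part 1.

### 5.3 A determinant formula

At each end of a link or leg that is attached to a tree, call the next vertex of the path a *port*. Let $G_1$ consist of the core, the trees, and the edges from the trees to the ports. Let $G_2$ consist of the remaining edges of $G\cup\Gamma$. These two graphs share only the ports, and $Z_{G_2}=Z_G$.

For a path of length $k$, the restriction of $H^{-1}$ to its endpoints is $\left(\begin{smallmatrix}1&u^k\\u^k&1\end{smallmatrix}\right)$ by (3). Eliminating its interior by a Schur complement therefore leaves
$$I+\frac1{1-u^{2k}}\begin{pmatrix}u^{2k}&-u^k\\-u^k&u^{2k}\end{pmatrix}.$$
By (1), the interior block has determinant $(1-u^{2k})/(1-u^2)^k$. Since $H-I$ is additive over edges, eliminating the interiors of all core paths and cycles leaves exactly $\Phi_K$ on the hubs. Consequently $Z_{G_1}=P_K\det\Phi_K$, where $P_K$ is a product of factors $1-u^{2k}$. Also, the nonempty non-backtracking walks between hubs have generating matrix $\Phi_K^{-1}-I$.

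Write $|w|$ for the depth of a tree node or port $w$. For a port $p$, define $y_p(w)=u^{-|w|}$ if $w$ lies on the tree path from its hub to $p$, endpoints included, and $y_p(w)=0$ otherwise. Let $\mathcal S$ be diagonal, with entries $1-u^2$ on non-hub nodes and $-u^2$ on ports. Then
$$X_{G_1}(p,p')=u^{|p|+|p'|}\,y_p^\top(\Phi_K^{-1}\oplus\mathcal S)\,y_{p'}.\tag{10}$$
Indeed, a non-backtracking walk from $p$ to $p'$ either uses the core or is a geodesic in one tree. If the last common ancestor has depth $t$, the geodesic is accounted for by
$$1+(1-u^2)\sum_{i=1}^tu^{-2i}=u^{-2t}.$$
When $p=p'$, take $t=|p|-1$; the port coordinate then cancels this term.

Formula (10) is unchanged if each coordinate $y_p(p)$ is multiplied by an independent uniform sign, and we do so. For $x\in[n]$, let $y_x$ be the vector of the port on its leg, or $0$ if it has no leg. We use a deterministic coordinate set: all nodes of depth at most $d$, one coordinate for each link end, and one for each $x\in[n]$. Unused coordinates do not affect the determinants.

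Lemma 2, (10) and the identity $\det(I-PQ)=\det(I-QP)$ give
$$Z_{G\cup\Gamma}=Z_G\,P_K\det\mathcal M,\qquad\mathcal M=(\Phi_K\oplus I)-(I\oplus\mathcal S)Y,\tag{11}$$
where $Y=\sum_{p,p'}u^{|p|+|p'|}X_{G_2}(p,p')\,y_py_{p'}^\top$. Explicitly,
$$Y=\sum_{\text{links}}u^k\big(y_py_{p'}^\top+y_{p'}y_p^\top\big)+u^{2h}\sum_{x,x'\in[n]}X_{xx'}\,y_xy_{x'}^\top.\tag{12}$$
In the first sum, $k$ is the index of the link and $p,p'$ are its ports. In the second, $X=X_G$.

### 5.4 Norm bounds

Condition on a graph $G$ satisfying Proposition 9. We show that
$$\mathbb E\sup_{\mathcal C}\big\|Y-(\Theta_{K+1}\oplus0)\big\|_{\rm HS}\le C\vartheta^{K/2}+C\alpha^K\beta^{-1/2}+o(1).\tag{13}$$

Let $e_{a,i}$ be the vector equal to $(\beta u)^{-i}$ on the nodes at depth $i$ of tree $a$, and zero elsewhere. Its norm is $(\sqrt\beta|u|)^{-i}$. A port attached to a uniform node at depth $j$ of tree $a$ satisfies
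$$\mathbb Ey_p=\sum_{i\le j}e_{a,i},\qquad\|y_p\|\le C|u|^{-j}.$$
Take $\beta$ so large that $\sqrt\beta|u|\ge2\alpha^{1/\eta}$ on $\mathcal K$. Let $\bar Y$ be (12) with every vector replaced by its mean.

**The main term.** By Proposition 9(2) and $2\delta<c$,
$$u^{2h}\langle p_a,Xp_b\rangle=\Theta_{2h+1}(a,b)+o(1).$$
Put $k_i=\min\{k>K:j_k\ge i\}$. For $i\le d$ we have $k_i\le2h+1$. Then
$$\bar Y=\sum_{i,i'\le d}\ \sum_{a,b}S_{\max(i,i')}(a,b)\,e_{a,i}e_{b,i'}^\top,$$
where, by (5) and uniformly in $i$,
$$S_i=\sum_{k=k_i}^{2h}u^kN_k+\Theta_{2h+1}+o(1)=\Theta_{k_i}+O(\vartheta^{K/2})+o(1).$$
This is the essential cancellation. On $\mathcal C_0$ the links and the random graph each contribute a power of $n$, but their sum $S_0$ stays bounded.

Since $k_0=K+1$, the term $i=i'=0$ is $\Theta_{K+1}\oplus0$ up to $O(\vartheta^{K/2})+o(1)$. Since $k_i\le K+1+i/\eta$, we have $\|S_i\|\le C\alpha^{K+i/\eta}$. The other terms thus have total norm at most
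$$C\sum_{(i,i')\ne(0,0)}\alpha^{K+(i+i')/\eta}(\sqrt\beta|u|)^{-i-i'}\le C\alpha^K\beta^{-1/2}.$$

**Fluctuations of the links.** Their terms in (12) are independent, and their means are the corresponding terms of $\bar Y$. The variance of their sum, in Hilbert–Schmidt norm, is at most
$$C\sum_{k>K}\alpha^k|u|^{2k-4\eta k}\le C\vartheta^K.$$

**Fluctuations of the legs.** Write $y_x=\bar y_x+\tilde y_x$ with $\bar y_x=\mathbb Ey_x$. The $\tilde y_x$ are independent and centred, and
$$\|\bar y_x\|\le Cq,\qquad\mathbb E\|\tilde y_x\|^2\le Cq|u|^{-2d}.$$
Expanding the squares gives the first two bounds below. The triangle and Cauchy–Schwarz inequalities give the third.
$$\mathbb E\Big\|\sum_{x,x'}X_{xx'}\tilde y_x\bar y_{x'}^\top\Big\|_{\rm HS}^2\le Cnq^3|u|^{-2d}\|X\|^2,$$
$$\mathbb E\Big\|\sum_{x\ne x'}X_{xx'}\tilde y_x\tilde y_{x'}^\top\Big\|_{\rm HS}^2\le Cnq^2|u|^{-4d}\|X\|^2,$$
$$\mathbb E\Big\|\sum_xX_{xx}\tilde y_x\tilde y_x^\top\Big\|_{\rm HS}\le Cq|u|^{-2d}\sqrt n\,\Big(\sum_x|X_{xx}|^2\Big)^{1/2}.$$
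By parts 1 and 3 of Proposition 9, the legs contribute at most
$$n^{o(1)}\alpha^h|u|^{2h-2d}\le n^{o(1)}\vartheta^h=o(1)$$
to $\mathbb E\|Y-\bar Y\|_{\rm HS}$. All these bounds are uniform on $\mathcal K$. Subharmonicity now gives (13).

### 5.5 Eigenvalues and eigenvectors

By (6), $\Phi$ is invertible on $\mathcal C$. Use Proposition 8, (13) and Markov's inequality, choosing first $K$ and then $\beta$. With probability at least $1-\varepsilon/2$ for large $n$,
$$\sup_{\mathcal C}\big\|(\Phi\oplus I)^{-1}\mathcal M-I\big\|<1.$$
The segment from $\Phi\oplus I$ to $\mathcal M$ then consists of invertible matrices on $\mathcal C$. So $\det\mathcal M$ and $\det\Phi$ have the same winding number on each circle. By (6), this number is $m-r_0$ on $\mathcal C_0$, and it is the multiplicity of $\nu$ on $\partial\mathcal D_\nu$.

By [3, Theorem 4], w.h.p. $Z_G$ has $r_0$ zeros inside $\mathcal C_0$ and none in the discs. The polynomial $P_K$ has no zero in the open unit disc. By (11), $Z_{G\cup\Gamma}$ has exactly $m$ zeros inside $\mathcal C_0$, distributed among the $\mathcal D_\nu$ with the prescribed multiplicities. This proves part 2.

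Finally, let $\xi$ be a unit eigenvector with eigenvalue $1/u$, where $u\in\mathcal D_\nu$. Let $\xi_0$ be its restriction to the edges of $G$. Let $w(x)$ be its value on the edge leaving $x\in[n]$ along a leg, or $0$ if there is no leg. The eigenvalue equation gives $\xi_0=uR(u)J_2w$. Since $\|w\|\le1$,
$$|\langle\zeta,\xi\rangle|^2\le\sum_{x\text{ has a leg}}\big|(\zeta^*R(u)J_2)_x\big|^2.$$
For fixed $u\in\mathcal K$, the right side has conditional mean at most $Cq\|RJ_2\|^2\le n^{-1/2+\delta+o(1)}$. By subharmonicity the same bound holds for the mean of its supremum over the discs. Markov's inequality gives part 3 and completes the proof of Proposition 11. ∎

## 6 The resolvent outside the bulk: proof of Proposition 9

### 6.1 Estimates from Bordenave, Lelarge and Massoulié

Fix $0<\kappa<\gamma/20$ and let $\ell=\lfloor\kappa\log_\alpha n\rfloor$. The following hold w.h.p.

**(a)** The matrix $B$ has eigenvalues $\lambda_k=\mu_k+o(1)$ for $k\in[r_0]$, and all others have modulus at most $\sqrt\alpha+o(1)$ [3, Theorem 4].

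**(b)** For $t\le\ell$, at most $(\log n)^C\alpha^t$ non-backtracking walks of length $t$ start at any vertex. At most $n^{3\kappa}$ vertices have a cycle in their $\ell$-neighbourhood [3, Lemmas 29 and 30]. In particular, degrees and $\|J_i\|$ are polylogarithmic, and $\|B^t\|\le(\log n)^C\alpha^t$ by the Schur test.

**(c)** There are real unit vectors $\zeta_k,\varphi_k$ and numbers $\theta_k\asymp|\mu_k|^\ell$ such that
$$\Big\|B^\ell-\sum_{k\le r_0}\theta_k\zeta_k\varphi_k^*\Big\|\le(\log n)^C\alpha^{\ell/2}.$$
Here $\langle\varphi_j,\zeta_k\rangle=0$ for $j\ne k$, and $|\langle\varphi_k,\zeta_k\rangle|$ is bounded away from zero [3, Section 7].

**(d)** For $k\in[r_0]$, $\|B^\ell\chi_k-\mu_kB^{\ell-1}\chi_k\|\le(\log n)^C\sqrt n\,\alpha^{\ell/2}$. This follows by summing the squares of the entrywise bounds of [3, Proposition 33].

**(e)** Uniformly in $t\le\ell$, $\frac1n\langle\phi_i,A_t\phi_j\rangle=\delta_{ij}\mu_j^t+O(n^{-\gamma/4})$.

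To obtain (e), apply the law of large numbers [3, Proposition 36] to the function $\phi_i(x)\sum_{\operatorname{dist}(x,z)=t}\phi_j(z)$. It is dominated by a constant times the size of the $\ell$-ball, and its mean on $T$ is $\delta_{ij}\mu_j^t$. That proposition gives an $L^1$ error of at most $n^{2\kappa-\gamma/2}$. Now use Markov's inequality and a union bound over $t$. By (b), vertices near a cycle contribute a negligible correction.

### 6.2 The norm and the community vectors

Choose $\rho<\alpha^{-1/2}$ so that $|u|<\rho$ contains $\mathcal K$ and every $1/\mu_k$, $k\in[r_0]$. On $|u|=\rho$,
$$\Big(I-u^\ell\sum_k\theta_k\zeta_k\varphi_k^*\Big)^{-1}=I+\sum_k\frac{u^\ell\theta_k}{1-u^\ell\theta_k\langle\varphi_k,\zeta_k\rangle}\,\zeta_k\varphi_k^*.$$
This is bounded because $|u^\ell\theta_k|\to\infty$. By (c), $(I-u^\ell B^\ell)^{-1}$ is bounded too. Hence
$$R(u)=(I-u^\ell B^\ell)^{-1}\sum_{t<\ell}u^tB^t$$
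has norm at most $n^\kappa$ on that circle. By (a), $\prod_{k\le r_0}(1-\lambda_ku)\,R(u)$ is holomorphic on the closed disc. The maximum principle gives $\|R\|\le Cn^\kappa$ on $\mathcal K$. As $\kappa$ is arbitrarily small, part 1 follows.

For part 2, fix $\kappa$ and put
$$\psi=\sum_{t<\ell-1}u^tB^t\chi_j+\frac{u^{\ell-1}}{1-\mu_ju}B^{\ell-1}\chi_j.$$
Then
$$(I-uB)\psi=\chi_j-\frac{u^\ell}{1-\mu_ju}\big(B^\ell\chi_j-\mu_jB^{\ell-1}\chi_j\big).$$
By (d) and part 1, $\|R\chi_j-\psi\|\le n^{1/2+o(1)}(\rho\sqrt\alpha)^\ell\le n^{1/2-2c}$ for some $c>0$. By (e),
$$\frac1n\langle\phi_i,uJ_1^*\psi\rangle=\delta_{ij}\Big(\sum_{t=1}^{\ell-1}(\mu_ju)^t+\frac{(\mu_ju)^\ell}{1-\mu_ju}\Big)+O(n^{-\gamma/4}).$$
The bracket equals $\mu_ju/(1-\mu_ju)$, and $X\phi_j=uJ_1^*R\chi_j$. This proves part 2.

### 6.3 The diagonal

We work on a compact neighbourhood $\mathcal K'\subset\Omega\cap\{|u|<\rho\}$ of $\mathcal K$. A *fork* is an ordered pair $(f,g)$ of distinct oriented edges with the same origin. Set
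$$b(e)=R_{e,e^{-1}},\qquad\Sigma=\sum_{\text{forks}}|R_{f,g^{-1}}|^2.$$
The identity $R=I+uB+u^2BRB$ gives
$$\big((I-u^2B)b\big)(e)=u^2\sum_{\substack{f\ne g\\e\to f,\ e\to g}}R_{f,g^{-1}}.$$
Since $|u^2|\le\rho^2<1/\alpha$, part 1 applies to $R(u^2)$. Thus $\|b\|^2\le n^{o(1)}\Sigma$. As $X_{xx}=u\sum_{f_1=g_1=x}R_{f,g^{-1}}$, we obtain
$$\|b\|^2+\sum_x|X_{xx}|^2\le n^{o(1)}\Sigma.\tag{14}$$

Call a fork *good* if the $\ell$-neighbourhood of its origin is a tree. By (b), the other forks contribute at most $n^{4\kappa}$ to $\Sigma$.

Let $(f,g)$ be good, with $g=(x,z)$, and put $\mathcal I=\{g,g^{-1}\}$. With $t=\lfloor\ell/2\rfloor-2$, write
$$R=\sum_{k<2t}u^kB^k+u^{2t}B^tRB^t.$$
The rows and columns of $B^t$ indexed by edges incident to $x$ are $0/1$ vectors with at most $n^{o(1)}\alpha^t$ ones. Between two such edges, the last term is therefore at most $n^{o(1)}(\rho^2\alpha)^t\le n^{-c'}$, for some $c'>0$. The first sum can be read off the tree. We get
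$$R_{\mathcal I\mathcal I}=I+O(n^{-c'}),\qquad R_{fg}=O(n^{-c'}).$$

By block inversion, the graph $G-xz$ has resolvent
$$R^g=R_{\mathcal I^c\mathcal I^c}-R_{\mathcal I^c\mathcal I}R_{\mathcal I\mathcal I}^{-1}R_{\mathcal I\mathcal I^c},$$
of norm at most $n^\kappa$ on $\mathcal K'$. Moreover $R_{\mathcal I^c\mathcal I}R_{\mathcal I\mathcal I}^{-1}=uR^gB_{\mathcal I^c\mathcal I}$. The $(f,g^{-1})$ entry of this identity is
$$\frac{R_{gg}R_{f,g^{-1}}-R_{fg}\,b(g)}{\det R_{\mathcal I\mathcal I}}=u\,(R^gJ_2)_{fz}.$$
Therefore
$$|R_{f,g^{-1}}|\le C|(R^gJ_2)_{fz}|+Cn^{-c'}|b(g)|.\tag{15}$$

For a graph $G'$ on $[n]$, define
$$\mathcal F(G',x,z)=\int_{\mathcal K'}\sum_{f:\,f_1=x}|(R_{G'}J_2)_{fz}|^2$$
if its degrees and $\sup_{\mathcal K'}\|R_{G'}\|$ are at most $n^\kappa$. Otherwise set $\mathcal F=0$. The matrix $R_{G'}J_2$ has $n$ columns, so $\sum_{x,z}\mathcal F(G',x,z)\le Cn^{1+3\kappa}$. Edges are independent and have probability $O(1/n)$, so
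$$\mathbb E\sum_{(x,z)\in\vec E}\mathcal F(G-xz,x,z)\le\frac Cn\,\mathbb E\sum_{x,z}\mathcal F(G,x,z)\le Cn^{3\kappa}.$$

Square (15), sum over good forks and integrate. By Markov's inequality and (14), w.h.p.
$$\int_{\mathcal K'}\Sigma\le Cn^{4\kappa}+n^{-2c'+o(1)}\int_{\mathcal K'}\Sigma.$$
Thus $\int_{\mathcal K'}\Sigma\le Cn^{4\kappa}$. Since $\kappa$ is arbitrarily small, subharmonicity and (14) give part 3. ∎

## 7 Local test vectors: proof of Proposition 10

On any typed graph, put $\Delta_{j,0}=\phi_j$ and $\Delta_{j,k}=A_k\phi_j-\mu_jA_{k-1}\phi_j$ for $k\ge1$. For $t\ge3$ let $x_j=\sum_{k=0}^tu^k\Delta_{j,k}$. Formula (2) at $t$ and $t-1$ gives
$$H(u)x_j=(1-\mu_ju)\phi_j-\frac{u^{t+1}\Delta_{j,t+1}-u^{t+2}(D-I)\Delta_{j,t}}{1-u^2}.$$

On $(T,o)$ and for $k\ge1$, the variable $\Delta_{j,k}(o)$ is centred given the first $k-1$ generations. Its conditional variance is at most a constant times the size of generation $k-1$. Hence
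$$\mathbb E\,\Delta_{j,k}(o)^2\le C\alpha^k,\qquad\mathbb E\big[(\deg o-1)^2\Delta_{j,t}(o)^2\big]\le C\alpha^t.$$
Since $u^2\alpha<1$, the quantity $\mathbb E\,x_i(o)^2$ is bounded in $t$. Also $\mathbb E[x_i(o)\phi_j(o)]=\delta_{ij}$. By Cauchy–Schwarz,
$$\mathbb E\big[x_i(o)\,(Hx_j)(o)\big]=\delta_{ij}(1-\mu_ju)+O\big((u^2\alpha)^{t/2}\big).$$
Fix $t$ so large that this matrix is negative definite on the indices with $\mu_ju>1$.

Now set $x_j(v)=0$ whenever the ball of radius $t$ about $v$ has more than $C_0$ vertices. Ball sizes in $T$ have all moments, so by dominated convergence the matrix remains negative definite for large $C_0$.

After this truncation, $v\mapsto x_i(v)(Hx_j)(v)$ is a bounded local function. Thus $\langle x_i,Hx_j\rangle/|V_n|$ converges in probability to that matrix. The truncated vectors are bounded and supported on vertices of degree at most $C_0$. Setting them to zero on $F$ therefore changes each $\langle x_i,Hx_j\rangle$ by $O(|F|)$. This preserves negative definiteness when $|F|\le c|V_n|$ and $c$ is small. ∎

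## 8 The number of edges: proof of Theorem 7

We may assume $\varepsilon<1/2$. Choose $0<\delta<\varepsilon/2$ with $\alpha^{1+\delta}<\alpha+\varepsilon$ and $\alpha^{1-\delta}>\alpha-\varepsilon$. Put $u=\alpha^{-1+\delta}$. Cutting walks into pieces of length at most $\ell$ and using (b) of Section 6, we have w.h.p.
$$\max_v(A_k\mathbf 1)(v)\le n^{o(1)}\alpha^{(1+\delta)k}\qquad\text{for all }k\ge0.\tag{16}$$
Fix $G$ satisfying (16) and Proposition 10 at this $u$. Throughout, $A_k$ refers to $G$.

Let $G'$ be a perturbed graph with Perron eigenvalue $1/u_1>\alpha+\varepsilon$. Let $F$ be the set of endpoints of changed edges, so $|F|\le2n^{1/2-\varepsilon}$. By Lemma 1, it suffices to show that $H'=H_{G'}(u)$ has two negative eigenvalues.

**A power of the Perron vector.** Let $\xi\ge0$ be a Perron vector of $B_{G'}$. Put $x(v)=\sum_{e_1=v}\xi(e)$, normalized so that $\max x=x(v_*)=1$. The equations $\xi(v,w)=u_1(x(w)-\xi(w,v))$ give
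$$\xi(v,w)=\frac{u_1x(w)-u_1^2x(v)}{1-u_1^2}.$$
In particular $x(w)\ge u_1x(v)$ for all neighbours $v,w$. If $x(v)>0$, the ratios $\tau_w=u_1x(w)/x(v)$ lie in $[u_1^2,1]$ and satisfy
$$\sum_{w\sim v}\frac{\tau_w-u_1^2}{1-u_1^2}=1.\tag{17}$$

Write $u=u_1^\theta$ with $0<\theta<1$, and set $y=x^\theta$. Then
$$(H'y)(v)=y(v)\Big(1-\sum_{w\sim v}\frac{\tau_w^\theta-u^2}{1-u^2}\Big).$$
By concavity, the ratio of a summand here to the corresponding summand of (17) is nonincreasing in $\tau_w$. It equals $1$ at $\tau_w=1$. At $\tau_w=u_1$ it equals
$$\frac{1+1/u_1}{1+1/u}\ge1+c_0,\qquad c_0=\frac\varepsilon{1+\alpha}.$$
At $v_*$ every $\tau_w$ is at most $u_1$. Where $x$ vanishes, so does $H'y$. We conclude that
$$H'y\le0\quad\text{entrywise},\qquad(H'y)(v_*)\le-c_0.\tag{18}$$

**Truncation.** Let $t=\lfloor\frac12\log_\alpha n\rfloor$ and $\mathcal U=\{v:x(v)>u_1^t\}$. For $v\in[n]\setminus F$, iterate the eigenvalue equation along walks from $v$ until they first reach $F$. Up to that time they are walks of $G$. We have $\xi(e)\le u_1$ on every edge, and by (16) the total weight of unstopped walks tends to zero. Hence
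$$x(v)\le\sum_{k\ge1}u_1^k\,(A_k\mathbf 1_F)(v).$$
If $v$ is at distance more than $t$ from $F$, only the terms $k>t$ contribute. Count the closer vertices directly, and sum this inequality over the others. By (16),
$$|\mathcal U|\le|F|\,n^{o(1)}\Big(\alpha^{(1+\delta)t}+u_1^{-t}\sum_{k>t}(u_1\alpha^{1+\delta})^k\Big)\le n^{1-\varepsilon+\delta/2+o(1)}.$$
The same bound holds for the sum $\operatorname{vol}(\mathcal U)$ of the $G'$-degrees in $\mathcal U$.

If an edge joins $v\in\mathcal U$ to $w\notin\mathcal U$, then $y(w)\le u^t$ and $y(v)\le u^{t-1}$. So $y_0=y\mathbf 1_{\mathcal U}$ satisfies, by (18),
$$\langle y_0,H'y_0\rangle\le-c_0+\frac{u^{2t}}{1-u^2}\operatorname{vol}(\mathcal U)\le-c_0+n^{-\varepsilon+3\delta/2+o(1)}<0.$$

**A second direction.** The union of $F$, $\mathcal U$ and the neighbours of $\mathcal U$ has $o(n)$ vertices. Since $\mu_1u>1$, Proposition 10 gives a vector $y_1$ vanishing on this set with $\langle y_1,H_G(u)y_1\rangle<0$. Extend it by zero to new vertices. It vanishes at both ends of each changed edge, so $\langle y_1,H'y_1\rangle<0$ as well.

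The supports of $y_0$ and $y_1$ are disjoint and not adjacent, so $\langle y_0,H'y_1\rangle=0$. Thus $H'$ is negative definite on their span. Lemma 1 gives two real eigenvalues greater than $1/u>\alpha-\varepsilon$. ∎
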